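# Nonadaptive threshold group testing with large thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing a pool is positive if it holds at least $u$ positive items, negative if it holds at most $l$, and unpredictable otherwise. Let $g=u-l-1$. For $n$ items and at most $d$ positives, the worst-case number of nonadaptive tests is well understood for fixed $u$ and large $n$, but not for growing $u$. By testing chains of nested pools we obtain three results. Each allows erroneous outcomes and is quoted here without them.

1. Suppose that $u$ is large, $g$ is at most a small multiple of $\sqrt u$, $d\ge 8u$, and there are at least $2u$ positives. For every $n\ge d$, $\Theta(d\sqrt u\log(2n/d))$ tests are necessary and sufficient to classify all but $O(d/\sqrt u+d(g+1)^2/u)$ items. Decoding takes polynomial time.
2. If $g=0$, there are exactly $d$ positives and $d/4\le u\le 3d/4$, then $O(n\log^2n)$ tests identify them, with polynomial-time decoding. For $d=n/2$ the previous bound was $O(n^{3/2})$, and $\Omega(n)$ tests are necessary.
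3. For fixed $g\ge1$, $u\le n/4$ and $d=n$, the number of tests needed for the best possible accuracy is $n^{g+1}/u^g+\min\{u^{g+2},n^{g+1}\}$, up to a polylogarithmic factor.

*Keywords:* Threshold group testing; Nonadaptive algorithms; Nested pools; Error tolerance

## 1. Introduction

Group testing seeks an unknown set $P$ of positive items in a set $N$ of $n$ items by testing subsets, called pools. In the classic model a test tells whether its pool meets $P$. An algorithm is nonadaptive if it fixes all pools beforehand, which is attractive when experiments are slow but can run in parallel.

A real assay may need several positives to react. Damaschke [8] modelled this with two integers $0\le l<u$. A pool with at least $u$ positives is positive, a pool with at most $l$ is negative, and any other pool may give either outcome. The number $g=u-l-1$ is the *gap*. We assume $u\le|P|\le d$ and allow up to $e$ erroneous outcomes. One family of pools must work for every $P$, every behaviour in the gap and every placement of the errors. Damaschke showed that the best accuracy one can guarantee is $g$ false positives and $g$ false negatives, and that testing all $u$-subsets attains it.

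Chen and Fu [4] attained this accuracy with disjunct matrices, using $O((e+1)d^{u+1}\log n)$ tests for fixed $u$. Cheraghchi [5] lowered the exponent of $d$ to $g+2$ and proved this exponent optimal for fixed thresholds and large $n$; see also [2]. These upper bounds are exponential in $u$.

For $g=0$ and exactly $d$ positives, De Marco et al. [9] obtained $O(d^2u^{-1/2}\log(n/d))$ tests by the probabilistic method. At $u=d/2$ this exceeds the counting bound by a factor $\sqrt d$, a discrepancy recently highlighted by Chung, Matsumoto and Mazumdar [6]. For $u=2$ and $g=0$, Alon and Asodi [1] handled arbitrarily many positives with $O(n\log^2n)$ tests. The results of [3,7,10] concern a different setting, in which a small failure probability is allowed.

In this paper the thresholds may grow with $d$ and $n$. Our main result, Theorem 4.2, assumes $2u\le|P|\le d$ and $C_0(g+1)^2d/u\le k\le d$, where $C_0$ is an absolute constant. It finds $P$ up to $k$ misclassified items with

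$$O\Big(\big(d\sqrt u+d^2/k\big)\log(2n/d)+e\sqrt{ud/k}\Big)$$

tests and polynomial-time decoding. The first term is necessary when $d\ge8u$ and $k\le d/100$. The restriction on $k$ is also necessary, up to a logarithmic factor, when $n\ge 2d$ and the number of tests is subexponential in $g$.

If $|P|=d$ is known and $e=0$, then $O(d\log n\log u)$ tests suffice for every admissible $k\ge d/u^{1/3}$. If moreover $g=0$, the same method identifies $P$ exactly with $O(n\log^2n)$ tests for all $d/4\le u\le3d/4$. This removes the factor $\sqrt d$ discussed in [6], up to logarithms, when $d/n$ is bounded away from $0$ and $1$. It improves on [9] whenever $d\ge n^{2/3+\Omega(1)}$. We do not settle exact identification for smaller $d$.

The idea is as follows. The first positive pool in a finely graded chain holds about $u$ positives, so it gives an approximate linear equation for $P$. To obtain such equations for every $P$ we need a union bound over all sets, but each chain fails with very small probability. To correct $K$ mistakes from the equations we need a union bound only over patterns of $K$ mistakes. Keeping the two union bounds apart lets us use many coarse chains for large $K$ and few fine chains for small $K$.

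Moving one item at a time to hit a prescribed intersection size is the idea of Coppersmith's splitting system; see [14]. Our decoder borrows the correlation estimate of one-bit compressed sensing [12] and the repeated reduction of errors used for expander codes [13]. The pools are shown to exist by random choice, and we do not optimize constants.

Section 2 develops the correction procedure. Section 3 treats the case without gap, and Section 4 proves the main result and its converse. Section 5 returns to Damaschke's accuracy for a fixed gap $g\ge1$. It determines the number of tests up to a polylogarithmic factor when $u\le n/4$ and either $d=n$ or $d^{g+2}\ge(e+1)u^2n^{g+1}$. Decoding there is by exhaustive search.

## 2. Preliminaries

Logarithms are natural. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants. They are absolute except in Section 5, where they may depend on $g$.

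A binomial or hypergeometric variable $X$ with mean $\mu$ satisfies

$$\Pr(X\ge\mu+x)\le\exp\Big(-\frac{x^2}{2\mu+2x/3}\Big),\qquad \Pr(X\le\mu-x)\le\exp\Big(-\frac{x^2}{2\mu}\Big),\tag{1}$$

and $\Pr(X\ge x)\le\exp(-x)$ for $x\ge7\mu$; see [11, Section 2.1]. If $L$ independent events each have probability at most $\theta$, then

$$\Pr(\text{at least }\alpha L\text{ of them occur})\le2^L\theta^{\alpha L}.\tag{2}$$

For real $1\le K\le n$, let $V_K$ be the set of vectors in $\{0,\pm1\}^n$ with at most $K$ nonzero entries. Put $\Lambda(K)=K\log(6n/K)$. Then $\Lambda$ is increasing and $|V_K|\le\exp\Lambda(K)$.

A *labelling* gives the items independent uniform labels $U_j\in[0,1]$. It defines nested pools $T(t)=\{j:U_j\le t\}$. A *chain* consists of finitely many of these pools. Its *reading* is the parameter $t$ of its first pool reported positive, or of its last pool if none is. The $i$th of several independent labellings has labels $U_{ij}$ and pools $T_i(t)$.

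A *level* is a pair $(\Delta,K)$ with $1\le K\le\Delta\le n$ and $Ku/\Delta\ge1/4$. Here $\Delta$ bounds $|P|$ and $K$ bounds the current number of mistakes. We write

$$\kappa=u/\Delta,\qquad\sigma=\sqrt{K\kappa},\qquad p=u/|P|,$$

so that $1/2\le\sigma\le\sqrt u$. A set $P$ *fits* $\Delta$ if $\max\{\Delta/4,3u/2\}\le|P|\le\Delta$. In that case $\kappa\le p\le\min\{4\kappa,2/3\}$.

Fix $M=5000$ and $\varepsilon>0$ with $\varepsilon+7M\sqrt\varepsilon<1/18$. A further constant $0<\delta\le\varepsilon/8$ is fixed in the proof of Lemma 2.1. A number $t$ is *accurate* for a labelling if

$$|t-p|\le\delta p\qquad\text{and}\qquad\big||T(t)\cap P|-u\big|\le\varepsilon\sigma .$$

Let $\psi(x)$ be the point of $[-M\sigma,M\sigma]$ nearest to $x$.

**Algorithm 1** (*One Round of Correction*).

**Input:** A level, $L$ labellings, numbers $t_1,\dots,t_L\in(0,1]$, and an estimate $P'$.

**Step 1:** Put $r_i=u-|T_i(t_i)\cap P'|$. Let $\eta'$ be an integer nearest to a median of the numbers $r_i/t_i$, and put $\xi_i=r_i-\eta't_i$.

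**Step 2:** Give item $j$ the score
$$c_j=\frac1{L\kappa}\sum_{i=1}^L\psi(\xi_i)\big(\mathbf 1[U_{ij}\le\kappa]-\kappa\big).$$

**Step 3:** Add to $P'$ all items with $c_j>1/6$ and delete all items with $c_j<-1/6$. Output the resulting set $P''$.

A round takes $O(nL)$ arithmetic operations.

**Lemma 2.1.** *Let $L\ge C\Lambda(K)$. With probability at least $0.9$ the labellings have the following property. Whenever $P$ fits $\Delta$, $|P\triangle P'|\le K$, and $t_i$ is accurate for the $i$th labelling for all but $\varepsilon L$ indices $i$, Algorithm 1 gives $|P\triangle P''|\le K/2$.*

**Proof.** For $h\in V_K$ let $G_h(t)=\sum_jh_j(\mathbf 1[U_j\le t]-t)$. Fix $h,y\in V_K$, a possible value of $p$, and an integer $z$ with $|z|p\le8\sigma$. Put $a=G_y(\kappa)$ and $b=G_h(p)$. Since the labels are independent and $\sigma\ge1/2$,

$$\mathbb Ea=0,\quad\mathbb Ea^2\le\sigma^2,\quad\mathbb Eb^2\le4\sigma^2,\quad\mathbb Eb^4\le4\sigma^2+48\sigma^4\le64\sigma^4,$$

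and $\mathbb Eab=\kappa(1-p)\langle y,h\rangle$. We have $|\psi(x)-x|\le x^2/(M\sigma)$ and $\|b+zp\|_4\le11\sigma$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E[\psi(b+zp)a]\le\kappa(1-p)\langle y,h\rangle+121\sigma^2/M<\kappa(1-p)\langle y,h\rangle+\sigma^2/36.\tag{3}$$

Next let $\omega=\sup_{|t-p|\le\delta p}|G_h(t)-b|$ and $t_0=(1-\delta)p$. The process $Z(t)=G_h(t)/(1-t)$ is a martingale with $\mathbb EZ(t)^2=\|h\|_2^2\,t/(1-t)$. Also

$$G_h(t)-G_h(t_0)=(1-t)\big(Z(t)-Z(t_0)\big)-(t-t_0)Z(t_0).$$

Since $(1+\delta)p\le3/4$, Doob's inequality yields $\mathbb E\omega^2=O(\delta\sigma^2)$. Fix $\delta$ so small that $\Pr(\omega>\varepsilon\sigma)\le\varepsilon/2$.

Let $a_i,b_i,\omega_i$ be these variables for the $i$th labelling. Each of the following statements fails with probability at most $\exp(-cL)$:

(i) $\omega_i\le\varepsilon\sigma$ for all but $\varepsilon L$ indices;

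(ii) $|b_i|\le6\sigma$ for all but $L/4$ indices;

(iii) $\frac1L\sum_i\psi(b_i+zp)a_i\le\mathbb E[\psi(b+zp)a]+\varepsilon\sigma^2$;

(iv) $\sum_i(|a_i|-\sigma/\sqrt\varepsilon)_+\le\sqrt\varepsilon\,\sigma L$.

For (i) and (ii), use (1) and $\Pr(|b|>6\sigma)\le1/9$. For the other two, note that $a$ is a sum of independent centred variables bounded by $1$. Its variance is at most $\sigma^2$ and $\sigma\ge1/2$, so $\mathbb E\exp(|a|/\sigma)=O(1)$. Each summand in (iv) has mean at most $\sqrt\varepsilon\,\sigma/4$. Bernstein's inequality for subexponential variables [16, Theorem 2.8.1] now gives (iii) and (iv).

There are $O(n^2|V_K|^2)=\exp(O(\Lambda(K)))$ choices of $h,y,p,z$. Hence with probability at least $0.9$ the four statements hold for all choices. Assume this from now on.

Take $h=\mathbf 1_P-\mathbf 1_{P'}$ and $\eta=|P|-|P'|$. Call $i$ *good* if $t_i$ is accurate and $\omega_i\le\varepsilon\sigma$. All but $2\varepsilon L$ indices are good, and each good index satisfies

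$$|r_i-b_i-\eta t_i|\le2\varepsilon\sigma.$$

By (ii), more than half of all indices satisfy $|r_i/t_i-\eta|\le7\sigma/p$. Thus the integer $z=\eta-\eta'$ has $|z|p\le8\sigma$, and $|\xi_i-b_i-zp|\le3\varepsilon\sigma$ for good $i$.

Put $f_i=|\psi(\xi_i)-\psi(b_i+zp)|$. Then $f_i\le2M\sigma$ for all $i$, and $\sum_if_i\le5M\varepsilon\sigma L$. By (iv),

$$\sum_if_i|a_i|\le\frac\sigma{\sqrt\varepsilon}\sum_if_i+2M\sqrt\varepsilon\,\sigma^2L\le7M\sqrt\varepsilon\,\sigma^2L.$$

Combining this with (3) and (iii), we obtain for every $y\in V_K$

$$\kappa\sum_jy_j\big(c_j-(1-p)h_j\big)=\frac1L\sum_i\psi(\xi_i)a_i-\kappa(1-p)\langle y,h\rangle<\frac{\sigma^2}{12}=\frac{\kappa K}{12}.\tag{4}$$

Since $1-p\ge1/3$, every $j\in P\triangle P''$ has $|c_j-(1-p)h_j|\ge1/6$. If there were more than $K/2$ such items, we could support $y$ on $\lfloor K/2\rfloor+1\le K$ of them, with matching signs. This would contradict (4). ■

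The next lemma shows that most chains turn positive in a short interval around $p$. For a suitable constant $C_1\ge4$, put

$$\lambda=C_1\sqrt{1+\Lambda(\Delta)/L},\qquad w=\lambda p/\sqrt u.$$

**Lemma 2.2.** *Let $u\ge C$, $g\le\sqrt u$ and $L\ge C\Lambda(K)$. Then $w\le\delta p/2$. With probability at least $0.9$, for every $P$ that fits $\Delta$, all but $\varepsilon L/4$ labellings satisfy*

$$|T(p-w)\cap P|\le l\qquad\text{and}\qquad|T(p+w)\cap P|\ge u.\tag{5}$$

**Proof.** Since $\Lambda(\Delta)/\Lambda(K)\le\Delta/K\le4u$, we have $\lambda^2/u\le5C_1^2/C$. This is at most $\delta^2/4$ if $C$ is chosen after $C_1$.

The two counts in (5) are binomial with means $u-\lambda\sqrt u$ and $u+\lambda\sqrt u$. By (1), a labelling violates (5) with probability at most $2\exp(-\lambda^2/8)$. By (2), more than $\varepsilon L/4$ labellings do so with probability at most

$$4^L\exp\big(-\varepsilon C_1^2(L+\Lambda(\Delta))/32\big)\le0.1\exp(-\Lambda(\Delta)),$$

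provided $C_1$ is large. There are at most $\exp\Lambda(\Delta)$ sets $P$. ■

## 3. The case without gap

Suppose that $g=0$, $|P|=d$ and $d/4\le u\le2d/3$. The value $p=u/d$ is known, so each chain need only cover the interval given by Lemma 2.2.

**Algorithm 2** (*For Exactly $d$ Positives Without Gap*).

**Tool:** For each level $(d,K)$ with $K=d,d/2,d/4,\dots$ and $K\ge1$, take $L=\lceil C(\Lambda(K)+e)\rceil$ labellings. For each labelling, test the chain that starts at $T(p-w)$ and grows to $T(p+w)$ by adding $s=\lfloor\varepsilon\sigma\rfloor+1$ items at a time in label order. The last step may be shorter. Each pool is assigned a parameter in $[p-w,p+w]$.

**Decoding:** Start with $P'=\emptyset$. Apply Algorithm 1 to the readings of each level, in decreasing order of $K$.

**Theorem 3.1.** *Let $g=0$ and $d/4\le u\le3d/4$. There is a nonadaptive algorithm that identifies every set of exactly $d$ positives, despite $e$ erroneous outcomes, with $m=O(n\log^2n+en)$ tests. Decoding takes $O(nm)$ arithmetic operations.*

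**Proof.** For bounded $d$ the algorithm of [4] suffices: when $g=0$ it uses $O((e+1)\log n)$ tests. To meet the stated decoding time as well, we treat bounded $d$ directly at the end. Assume first that $d$ is large.

The pool $N\setminus T$ is negative exactly when $|T\cap P|\ge d-u+1$. By complementing pools if necessary, we may therefore assume $d/4\le u\le2d/3$.

The expected number of pools at a level is at most $L(2+2nw/s)$. By Markov's inequality we can choose labellings that satisfy Lemmas 2.1 and 2.2 and give at most twice this number.

Consider a chain that satisfies (5) and has no erroneous outcome. Its first pool is negative and its last is positive. Its first positive pool holds between $u$ and $u+s-1$ positives, so its reading is accurate. At most $\varepsilon L/4+e\le\varepsilon L$ chains are not of this kind. By Lemma 2.1, the round at level $K$ leaves at most $K/2$ mistakes. The last level has $K<2$, so the output is $P$.

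To count the pools, note that $w=O(\lambda/\sqrt d)$ and $s=\Omega(\sqrt K)$. Since $L=O(K\log n+e)$, a level uses

$$O\Big(\frac n{\sqrt{dK}}\big(L+\sqrt{L\Lambda(d)}\big)\Big)=O\Big(n\log n+\frac{en}K\Big)$$

pools. Summing over $K$ gives the bound.

Finally let $d$ be bounded. Test $C(\log n+e)$ independent pools $T(1/2)$, and code the outcomes as $0$ and $1$. The product of an outcome with $\mathbf 1[U_j\le 1/2]-1/2$ has mean $0$ for $j\notin P$ and mean at least $2^{-d-1}$ for $j\in P$. By Hoeffding's inequality and a union bound over $P$ and $j$, the pools can be chosen so that the empirical means distinguish these cases despite $e$ errors. ■

## 4. The general case

When $n$ is much larger than $d$, steps of a few items are too expensive. We use steps that hold few positives on average, and show that no set $P$ can crowd the decisive step of many chains.

Assume that $2u\le|P|\le d$ and

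$$C_0(g+1)^2d/u\le k\le d,\tag{6}$$

where $C_0$ is a sufficiently large constant. The levels are the pairs $(\Delta,K)$ with $\Delta=d/2^i\ge2u$ and $K=\Delta/2^j>k$, for integers $i,j\ge0$. By (6), each level has $u\ge\sigma^2\ge C_0(g+1)^2$. In particular $g\le\varepsilon\sigma$. Put $\gamma=\varepsilon\sigma/(40\Delta)$.

**Algorithm 3** (*For the General Model*).

**Tool:** At each level take $L=\lceil C(\Lambda(K)+\Lambda(\Delta)/\sigma+e)\rceil$ labellings. For each, test $T(t)$ for all multiples $t$ of $\gamma$ in $(0,\min\{1,5\kappa\}]$. For each $\Delta=d/2^i>\max\{8u,k\}$, also test $\lceil C(\Lambda(\Delta)+e)\rceil$ independent *size pools* $T(3u/\Delta)$.

**Decoding:**

**Step 1:** Set $\Delta=d$. While $\Delta>\max\{8u,k\}$ and most size pools for $\Delta$ are negative, halve $\Delta$.

**Step 2:** Start with $P'=\emptyset$. Apply Algorithm 1 to the readings of the levels $(\Delta,K)$, if there are any, in decreasing order of $K$. Output the result.

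**Lemma 4.1.** *At each level the following holds with probability at least $0.8$. For every $P$ that fits $\Delta$, all but $\varepsilon L$ readings are accurate, whatever the outcomes in the gap and the $e$ errors.*

**Proof.** Let $\tau$ be the $u$th smallest label in $P$. Call a labelling *crowded* if $\tau\le3/4$ and more than $\varepsilon\sigma$ items of $P$ have labels in $(\tau,\tau+\gamma]$. Given $\tau\le3/4$, the number of such items is binomial with mean at most $4\Delta\gamma=\varepsilon\sigma/10$. So a labelling is crowded with probability at most $\exp(-\varepsilon\sigma)$.

By (2), more than $\varepsilon L/4$ labellings are crowded with probability at most $2^L\exp(-\varepsilon^2\sigma L/4)$. This is below $0.1\exp(-\Lambda(\Delta))$, because $\sigma$ is large and $\sigma L\ge C\Lambda(\Delta)$. Take a union bound over $P$ and apply Lemma 2.2. With probability at least $0.8$, for every $P$, all but $\varepsilon L/2+e\le\varepsilon L$ chains satisfy (5), are not crowded, and have no erroneous outcome.

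Consider such a chain. We have $p-w<\tau\le p+w$ and $\gamma\le w\le\delta p/2$. Hence the chain has a pool with parameter in $[\tau,\tau+\gamma]$, and this pool is positive. Pools with parameter at most $p-w$ are negative. The reading therefore lies in $(p-w,\tau+\gamma]$, within $\delta p$ of $p$. Its pool holds at least $l+1=u-g$ positives and at most $u+\varepsilon\sigma$. Thus the reading is accurate. ■

**Theorem 4.2.** *Assume (6), and allow $e$ erroneous outcomes.*

(a) *There is a nonadaptive algorithm that, for every $P$ with $2u\le|P|\le d$, finds $P'$ with $|P\triangle P'|\le k$ using*
$$m=O\Big(\big(d\sqrt u+d^2/k\big)\log(2n/d)+e\sqrt{ud/k}\Big)\ \text{tests.}$$

(b) *If it is known that $|P|=d\ge2u$, the same accuracy is attained with*
$$m=O\Big(d\log n\,\Big[\log\frac{2d}k+\Big(\frac{d^3}{k^3u}\Big)^{1/4}\Big]+\frac{ed}k\Big)\ \text{tests.}$$

*In both cases decoding takes $O(nm)$ arithmetic operations.*

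**Proof.** (a) By (6), $u$ is large and $l\ge0.9u$. If $|P|\ge\Delta/2$, a size pool holds at least $u$ positives with probability at least $0.9$. If $|P|<\Delta/4$, it holds at most $l$ with probability at least $0.9$. By (1) and a union bound over the sets of size at most $\Delta$, we can choose the size pools so that three quarters of them behave in this way for every such set. The errors then cannot change the majority.

Step 1 therefore preserves $|P|\le\Delta$. It ends either with $\Delta\le k$, when the output $\emptyset$ is correct, or with $P$ fitting $\Delta$. Choose the labellings of each level to satisfy Lemmas 2.1 and 4.1. Then the round at level $K$ leaves at most $K/2$ mistakes, and the last round leaves at most $k$.

A chain has $O(\kappa/\gamma)=O(u/\sigma)$ pools. Hence a level uses

$$O\Big(\sqrt{uK\Delta}\,\log\frac{6n}K+\frac{\Delta\Lambda(\Delta)}K+e\sqrt{\frac{u\Delta}K}\Big)$$

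pools. Summing over $K$ and then over $\Delta$ gives the stated bound, which also covers the size pools.

(b) Use only $\Delta=d$ and omit Step 1. Keep only the pools with parameters in $[p-w,p+w+\gamma]$; the proof of Lemma 4.1 is unchanged. A chain now has $O(w/\gamma)=O(\lambda\sqrt{d/K})$ pools, so a level uses

$$O\Big(\sqrt{d/K}\,\big(L+\sqrt{L\Lambda(d)}\big)\Big)=O\Big(d\log n\,\Big[1+\Big(\frac{d^3}{K^3u}\Big)^{1/4}\Big]+\frac{ed}K\Big)$$

pools. Sum over $K$. ■

The factor $\sqrt u$ in (a) cannot be avoided, because a given pool is informative only for a narrow range of values of $|P|$.

**Theorem 4.3.** *Let $\max\{8u,1000\}\le d\le n$. Suppose that $m$ nonadaptive tests determine every $P$ with $2u\le|P|\le d$ up to $d/100$ misclassified items. Then $m=\Omega(d\sqrt u\log(2n/d))$, for any gap.*

**Proof.** Let a pool be positive exactly when it holds at least $u$ positives; this is permitted for any gap. Put each item in $P$ independently with probability $\pi$. If the number of positives in a pool has mean $\mu$, then by (1) one of its two outcomes has probability at most $\exp(-(\sqrt\mu-\sqrt u)^2/2)$. The entropy of its outcome is therefore at most $2\exp(-(\sqrt\mu-\sqrt u)^2/4)$.

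Average over $\pi$ uniform in $[d/(3n),d/(2n)]$. For a nonempty pool, $\mu$ then has density at most $3/\mu$. The average entropy is at most

$$2\exp(-u/16)+\int_{u/4}^\infty\frac6\mu\exp\Big(-\frac{(\sqrt\mu-\sqrt u)^2}4\Big)\,\mathrm d\mu=O(1/\sqrt u).$$

Hence we can fix $\pi$ so that the outcome vector has entropy $H=O(m/\sqrt u)$.

By Markov's inequality, with probability at least $3/4$ the outcome vector is one whose probability is at least $\exp(-4H)$. There are at most $\exp(4H)$ such vectors. With probability at least $3/4$ we also have $d/4\le|P|\le d$. Each set of such a size has probability at most $(d/2n)^{d/4}$, and each output is correct for at most $\exp\Lambda(d/100)$ sets. Therefore

$$\tfrac12\le\exp\big(4H+\Lambda(d/100)\big)\,(d/2n)^{d/4}.$$

Since $\Lambda(d/100)\le(d/10)\log(2n/d)$, we obtain $H=\Omega(d\log(2n/d))$. ■

The next bound explains condition (6).

**Proposition 4.4.** *Let $u\le d\le n/2$, and let $k$ be an integer with $1\le k<d$. If $m$ nonadaptive tests determine every $d$-set up to $k$ misclassified items, then*
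$$\log(4m)\ge c\min\{g+1,\ (g+1)^2d/(ku)\}.$$

**Proof.** Choose disjoint random sets $Q,A,B$ with $|A|=|B|=k+1$ and $|Q|=d-k-1$. No output is correct for both $Q\cup A$ and $Q\cup B$. So some pool must hold at least $u$ items of one and at most $l$ of the other.

By (1), a pool of size at least $2un/d$ does this with probability at most $2\exp(-u/4)$. For a smaller pool $T$, the counts $|T\cap A|$ and $|T\cap B|$ have a common mean of at most $4ku/d$, and one of them must deviate from it by at least $(g+1)/2$. Apply (1) and sum over the pools. ■

Thus, unless $m$ is exponential in $g$, there are $\Omega((g+1)^2d/(u\log m))$ mistakes in the worst case. Theorems 4.2 and 4.3 together give the following.

**Corollary 4.5.** *Let $8u\le d\le n$, $\max\{d/\sqrt u,\,C_0(g+1)^2d/u\}\le k\le d/100$ and $e\le\sqrt{dk}\,\log(2n/d)$. The least number of nonadaptive tests that determine every $P$ with $2u\le|P|\le d$ up to $k$ misclassified items, despite $e$ errors, is $\Theta(d\sqrt u\log(2n/d))$.*

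## 5. The best accuracy for a fixed gap

We now fix $g\ge1$ and require at most $g$ false positives and $g$ false negatives for every $P$ with $u\le|P|\le d$. This is the goal in [4,8]. We may assume that $n$ is large. Put

$$F_1=\frac{(e+1)n^{g+1}}{u^g},\qquad F_2=\min\{(u+e)u^{g+1},\,(e+1)n^{g+1}\},\qquad F=F_1+F_2.$$

Note that $F_2\ge(e+1)u^{g+1}$. Also $F\ge nu$: use $F_1$ if $u\le\sqrt n$, and $F_2$ otherwise.

In this section a *pair* is $(P,P')$ with $D=|P|\ge|P'|\ge u$ and $k=|P\setminus P'|\ge g+1$. A pool *separates* it if the pool holds at least $u$ items of $P$ and at most $l$ of $P'$. If every pair is separated $2e+1$ times, then any set of size at least $u$ that explains all but $e$ outcomes is a valid output.

We attach the following data to a pair.

| Type | Condition | $X$ | $Y$ | $Z$ | $r$ |
|---|---|---|---|---|---|
| 1 | $D\ge2u$ | $P$ | $P\setminus P'$ | $P'\setminus P$ | $u$ |
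| 2 | $D<2u$ | $P'$ | $P'\setminus P$ | $P\setminus P'$ | $\lvert P'\rvert-l$ |

Put $q=r/|X|$ and $b=\max\{0,g+1-k+|Y|\}$. Then $|X|\ge D/2$, $|Y|,|Z|\le k$, and $b\le g+1\le r\le2u$. If $b>0$, then $|Y|\ge\max\{b,k/(g+1)\}$. If $D\ge10(g+1)$, then $q\le3/5$.

Say that a set $S$ *works* for the pair if

$$|S\cap X|=r\qquad\text{and}\qquad|S\cap Y|-|S\cap Z|+k-|Y|\ge g+1.$$

Direct counting shows that $S$ then separates a pair of type 1, and $N\setminus S$ separates a pair of type 2. In particular, $S$ works if it has $r$ items of $X$, at least $b$ of $Y$, and none of $Z$.

**Lemma 5.1.** *Choose $t\in[1/(2n),1]$ with $\log t$ uniform, and let $S=T(t)$ for an independent labelling. Then $S$ works with probability at least $c\min\{1,kq\}^{g+1}/(r\log n)$.*

**Proof.** For bounded $D$, take $t\in[1/4,1/2]$ and prescribe $S\cap(P\cup P')$. So assume $q\le3/5$.

The parameter $t$ lies in $[(1-1/(2\sqrt r))q,\,q]$ with probability at least $c/(\sqrt r\log n)$. For such $t$, Stirling's formula gives $\Pr(|S\cap X|=r)\ge c/\sqrt r$. Condition on $t$ and on this event. Then $S\cap X$ is a uniform $r$-subset of $X$. The count $|S\cap Z|$ is independent of it and is stochastically at most $\mathrm{Bin}(k,q)$.

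Suppose that $kq\ge C$. By Chebyshev's inequality, $|S\cap Y|\ge q|Y|-2\sqrt{kq}$ with probability at least $3/4$. By the central limit theorem, $|S\cap Z|\le kq-2\sqrt{kq}-g-1$ with probability at least $c$. When both events occur, $S$ works.

Suppose that $kq<C$. Then $S$ misses $Z$ with probability at least $(1-q)^k\ge c$, which settles the case $b=0$. For $b>0$, split $Y$ into $b$ nearly equal groups, and draw $S\cap X$ in $b$ nearly equal batches. Whatever was drawn earlier, the $i$th group has been met by the end of the $i$th batch with probability at least $c\min\{1,kq\}$. Multiply these bounds. ■

**Lemma 5.2.** *For every set $W$ and every $a\ge1$ there is a family of $O(|W|^{g+1}/a^g)$ subsets of $W$ with the following property. If $Y_0\subseteq W$, $|Y_0|\le g+1$ and $\max\{a,g+1\}\le r\le|W\cap X|$, then some member contains $Y_0$ and exactly $r$ items of $X$.*

**Proof.** Order $W$. For each $i\ge0$, cut it into consecutive $i$-blocks of $2^i$ items, the last possibly shorter. We may assume $Y_0\ne\emptyset$.

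Start from the $0$-blocks that form $Y_0$. In stage $i$, enlarge the current $i$-blocks one after another to the $(i+1)$-blocks containing them, adding one adjacent item at a time. The union grows from $Y_0$ to $W$ by at most one item per step. At some moment it therefore holds exactly $r$ items of $X$. This happens in a stage with $(g+1)2^{i+1}\ge a$.

In stage $i$ the union consists of at most $g$ blocks of order $i$ or $i+1$, together with a prefix or suffix of an $(i+1)$-block. There are $O(|W|(|W|/2^i)^g)$ such sets. Sum over the relevant stages. ■

**Lemma 5.3.** *There are $O(F\log^2n)$ pools that separate every pair $2e+1$ times.*

**Proof.** Take $\lceil CF\log^2n\rceil$ independent sets as in Lemma 5.1, and their complements. There are at most $(n+1)^{2D}$ pairs for each $D$. By (1), these pools can be chosen to handle all pairs with

$$(D+e)\,r\max\{1,1/(kq)\}^{g+1}=O(F).$$

This covers bounded $D$. It also covers $kq\ge1$, because $(n+e)u=O(F)$. For $kq<1$ the left side equals $(D+e)|X|^{g+1}/(k^{g+1}r^g)$. This is $O(F)$ if $k\ge\sqrt D$. It is also $O(F)$ for all pairs of type 2 if $F_2=(u+e)u^{g+1}$.

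The remaining pairs have $D$ large, $k<\sqrt D$ and $kq<1$. Let $K$ be the power of two with $k\le K<2k$. For each $K$, take $L=\lceil C(K\log n+e)\rceil$ independent random sets $W$, each containing every item independently with probability $\rho=\min\{4/5,4/K\}$. Note that $\rho\ge4q/3$.

With probability at least a constant $c_1$, a set $W$ misses $Z$ and holds at least $b$ items of $Y$. This event depends only on $(Y,Z)$, for which there are at most $(n+1)^{2K}$ choices. So with probability at least $0.9$ it occurs at least $c_1L/2$ times for every choice.

By (1), $\Pr(|W\cap X|<r)\le\exp(-\rho|X|/32)$. Here $|X|/K\ge\sqrt D/4$ is large. By (2), this event occurs $c_1L/4$ times or more with probability at most $\exp(-cL|X|/K)\le n^{-3|X|}$. We may therefore take a second union bound, over $X$ and the type.

Hence for each remaining pair at least $c_1L/4\ge2e+1$ sets $W$ miss $Z$, hold at least $b$ items of $Y$, and hold at least $r$ items of $X$. For each of them, Lemma 5.2 supplies a subset that works.

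For type 1, test the families of Lemma 5.2 with $a=u$. For type 2, which remains only if $F_2=(e+1)n^{g+1}$, take $a=1$ and test the complements. We have $\mathbb E|W|^{g+1}=O((n/K)^{g+1})$. By Markov's inequality the choices can be made so that the total over all $K$ is $O((\log n+e)n^{g+1}/a^g)=O(F\log n)$. ■

The converse uses counting and hitting-set arguments of the kind familiar for cover-free families; compare [15].

**Theorem 5.4.** *Fix $g\ge1$ and let $u\le n/4$. For every $d$, there are $O(F\log^2n)$ nonadaptive tests that determine every $P$ with $u\le|P|\le d$ up to $g$ false positives and $g$ false negatives, despite $e$ errors. If $d=n$ or $d^{g+2}\ge(e+1)u^2n^{g+1}$, then $\Omega(F/\log^{g+1}n)$ tests are necessary.*

**Proof.** The upper bound is Lemma 5.3. For the lower bound, consider a correct algorithm with $m$ pools.

Let $A_1,\dots,A_{g+2}$ be disjoint $(g+1)$-sets with union $A$. Let $Q$ be disjoint from $A$, with $l\le|Q|\le d-g-1$. Call a pool *tight* if it contains some $A_i$ and exactly $l$ items of $Q$. Call it *critical* if in addition it misses some $A_j$.

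A pool that is not critical has an outcome that is valid for all the sets $Q\cup A_i$. No output is correct for all these sets: it would have to meet every $A_i$, and so would have $g+1$ items outside $Q\cup A_1$. Hence at least $e+1$ pools are critical. In what follows, the $A_i$ are chosen uniformly at random.

*The term $F_1$.* Choose $\pi$ uniformly in $[1/2,1]$, and put each item outside $A$ in $Q$ with probability $\pi$. Then $|Q|\ge l$ with probability at least $0.9$.

A pool of size $a$ contains some $A_i$ with probability $O((a/n)^{g+1})$. Suppose that it has $a'$ items outside $A$, so that $a=O(a'+1)$. Then it holds exactly $l$ items of $Q$ with probability

$$2\int_{1/2}^1\Pr(\mathrm{Bin}(a',\pi)=l)\,\mathrm d\pi\le\frac2{a'+1}\Pr\big(\mathrm{Bin}(a'+1,\tfrac12)\le l\big)=O\Big(\frac{u^g}{a^{g+1}}\Big).$$

The expected number of tight pools is thus $O(mu^g/n^{g+1})$. For $d=n$ this gives $m=\Omega(F_1)$.

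Now let $d^{g+2}\ge(e+1)u^2n^{g+1}$. Then $F_1\le(d/u)^{g+2}$ and $d\ge2u$. Suppose that $m\le cF_1/\log^{g+1}n$. Form $Q_0$ by keeping each item of $Q$ with probability $d/(40n)$. By (1) and Markov's inequality, each of the following has probability at least $0.9$:

- $|Q|\ge l$;
- at most $e$ pools are tight for $Q$;
- $|Q_0|\le d/4$;
- every pool of size at least $Cnu\log n/d$ holds at least $u$ items of $Q_0$;
- at most $d/(4u)$ smaller pools contain some $A_i$.

Fix a choice with all five properties. For each smaller pool that contains some $A_i$ and more than $l$ items of $Q$, add $l+1$ of these items to $Q_0$. If necessary, add further items of $Q$ to reach size $l$. The resulting set has at most $d/2\le d-g-1$ items, and every pool that is tight for it was tight for $Q$. At most $e$ pools are then critical, a contradiction.

*The term $F_2$.* Take $|Q|=l$. The complement of a critical pool then contains some $A_j$ and misses $Q$. If $Q$ is uniform, a complement of size $a$ does this with probability

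$$O\big((a/n)^{g+1}\exp(-la/n)\big)=O(u^{-g-1}).$$

Hence $m=\Omega((e+1)u^{g+1})$. This suffices for bounded $u$. For large $u$ it remains to exclude

$$m\le c\min\{u^{g+2}/\log^{g+1}n,\ (e+1)n^{g+1}\}.$$

Assume this inequality, and choose $\lfloor l/2\rfloor$ items of $Q$ at random outside $A$. With probability at least $0.9$ they meet every complement of size at least $Cn\log n/u$.

Consider the smaller complements that contain some $A_j$. By Markov's inequality, with probability at least $0.8$ there are at most $l/2$ of them, and at most $e$ of them have size at most $|A|$. Each of the others has an item outside $A$. Add one such item from each to $Q$, and complete $Q$ to size $l$. At most $e$ pools are now critical, again a contradiction. ■

For $e=0$ and $d=n$ the number of tests is not monotone in the threshold. Up to polylogarithmic factors, it falls from $n^{g+1}$ for bounded $u$ to $n^{g/2+1}$ at $u=\sqrt n$, and returns to $n^{g+1}$ at $u=n^{(g+1)/(g+2)}$.
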